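# An Area Criterion for Existence in General Problems of Bolza

Claude

*Autonomous unpublished manuscript*

Existence theorems for problems of Bolza usually assume a bound $H(t,x,p)\le h(t,|x|,|p|)$ on the Hamiltonian, with $h$ nondecreasing in both radii and convex in the second. We ask which bounds suffice, for lower semicontinuous problems that are convex in the velocity. The endpoint cost is bounded below by a convex penalty on $|x(0)|$, together with a convex penalty, or a convex reward of no greater slope, on $|x(1)|$. The two slopes cut out a region of the phase plane. Suppose $h=\rho(t)k(r,s)$ with $\rho>0$ and $\int\rho=1$, and let $A(E)$ be the area of the part of this region where $k\le E$. Then every problem obeying the bounds has a solution if and only if $A(E)-E\to+\infty$. For general summable dependence on $t$, with $A$ suitably extended, $A(E)-2E\to+\infty$ suffices, and the constant 2 is best possible.

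It follows that the term $|x||p|$ in Rockafellar's growth condition can be replaced by $|x|\kappa(|p|)$, with $\kappa$ positive, convex and nondecreasing, exactly when $\int^\infty ds/\kappa(s)=\infty$. For bounds independent of $t$ and state dimension at least two, areas also decide when sequential weak lower semicontinuity improves to weak lower semicontinuity. The method is a dual formula for the least cost of reaching a given distance from the origin.

## 1. INTRODUCTION

Let $\mathcal A$ be the Banach space of absolutely continuous arcs $x:[0,1]\to R^n$, normed by $|x(0)|+\int|\dot x|$. We write $\|x\|=\max_t|x(t)|$ for the uniform norm. By a *problem* we mean the minimization over $\mathcal A$ of

$$\Phi(x)=\int_0^1L(t,x(t),\dot x(t))\,dt+l(x(0),x(1)).$$

Here $L$ and $l$ take values in $R\cup\{+\infty\}$, and $l$ is lower semicontinuous. The function $L$ is $\mathscr L\times\mathscr B$-measurable (Lebesgue in $t$, Borel in the other variables), lower semicontinuous in $(x,v)$, and convex in $v$. Its Hamiltonian is $H(t,x,p)=\sup_v\{p\cdot v-L(t,x,v)\}$.

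A *growth function* is an $\mathscr L\times\mathscr B$-measurable function $h:[0,1]\times[0,\infty)^2\to[0,\infty)$ such that $h(t,r,s)$ is summable in $t$, nondecreasing and upper semicontinuous in $(r,s)$, and convex in $s$. We also require $\int_0^1h(t,0,s)\,dt\to\infty$ as $s\to\infty$. Rockafellar's basic growth condition is equivalent to having

$$H(t,x,p)\le h(t,|x|,|p|)\tag{1}$$

for some growth function. (Take the maximum of $s$ and the function constructed in [1, Proposition 5].)

Under (1), the uniformly bounded parts of the level sets of $\Phi$ are compact. To bound the level sets themselves, Rockafellar takes $h$ of the special form $\mu(t,s)+r(\sigma(t)+\rho(t)s)$. He remarks that such conditions are found by special devices, with none standing out as the natural one. We ask which functions $h$ force the existence of a solution.

The answer must involve $l$. We use bounds of the form

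$$l(a,b)\ge j_0(|a|)+j_1(|b|),\qquad j_i(r)=\int_0^rq_i,\tag{2}$$

where $q_0:[0,\infty)\to[0,+\infty]$ is nondecreasing and one of the following holds.

- *Penalty case:* $q_1$ is of the same kind as $q_0$.
- *Reward case:* $-q_1$ is finite and nondecreasing, and $0\le -q_1\le q_0$.

For example, the constraint $|x(0)|\le c$ corresponds to $q_0=0$ on $[0,c]$ and $q_0=+\infty$ beyond. A free right endpoint corresponds to $q_1=0$. An additive constant in (2) would make no difference.

Let

$$W=\{(r,s)\mid r>0,\ -q_1(r)<s<q_0(r)\}.$$

For summable $\phi:[0,1]\to R$ put

$$\Omega(\phi)=\{(r,s)\in W\mid h(t,r,|s|)\le\phi(t)\text{ for almost every }t\}.$$

The *area function*, with values in $[0,+\infty]$, is

$$A(E)=\sup\Big\{\operatorname{area}\Omega(\phi)\ \Big|\ \int_0^1\phi\le E\Big\}.$$

We say that $h$ has *product form* if $h=\rho(t)k(r,s)$ with $\rho>0$ summable. Normalizing $\int\rho=1$, we then have

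$$A(E)=\operatorname{area}\{(r,s)\in W\mid k(r,|s|)\le E\}.$$

Our main result is that, for $h$ of product form, all problems satisfying (1) and (2) have solutions if and only if

$$A(E)-E\to+\infty\qquad\text{as }E\to\infty .$$

For arbitrary $h$, the same condition with $2E$ in place of $E$ is sufficient. The converse we prove in that generality concerns a priori bounds that are uniform under rearrangements of time. Section 5 takes up a second question left by [1], whether its weak semicontinuity assertion holds for nets as well as sequences.

Rockafellar's growth condition descends from one of Olech [2]. A further existence theorem is due to Ioffe [3], who surveys the subject in [4]. Other familiar conditions are Hammerstein's quadratic bound on the potential [5] and Wintner's condition against escape in finite time [6]. The effect of quadratic growth on finiteness of the least action is treated in [7, Section 4.4]. We know of no earlier characterization of the bounds (1) that force existence. By the necessity in our theorem, any sufficient condition expressible through (1) and (2), with $h$ of product form, implies the area condition. We do not cover conditions that use the direction of $x$, or coercivity of $L$ in $x$, such as [1, Existence Theorem 3].

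The connection between action and enclosed area is the classical principle of Maupertuis [8]. The derivative of the area is the time map, whose asymptotic study goes back to Opial [9]. Here there need be neither a Hamiltonian flow nor a conserved energy, and convex duality takes their place.

## 2. THE COST OF AN EXCURSION

Two known facts will be used.

**Proposition 1** [1, Semicontinuity Theorem]. *If* (1) *holds, each set $\{x\in\mathcal A\mid\Phi(x)\le\lambda,\ \|x\|\le R\}$ is weakly compact in $\mathcal A$ and compact in the uniform norm.*

**Proposition 2** [1, Proposition 6]. *Let $f(t,z)$ be finite, convex in $z\in R^N$, and summable in $t$ for each $z$. Let $f^*$ be its conjugate in $z$. Then $J(w)=\int_0^1f^*(t,w(t))\,dt$ has weakly compact level sets in $\mathscr L^1$. If $J$ is finite at some bounded function, then*

$$\sup_{w\in\mathscr L^1}\Big\{z\cdot\int_0^1 w-J(w)\Big\}=\int_0^1f(t,z)\,dt .$$

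The last formula is the cited result applied to $f^*$, together with Fenchel's inequality.

Fix a growth function $h$ and a radius $R>0$. Call $\phi$ *admissible for $R$* if it is summable and $\phi\ge h(\cdot,R,0)$ almost everywhere. For such $\phi$ and $0\le r\le R$, set

$$s_\phi(r)=\max\{s\ge0\mid h(t,r,s)\le\phi(t)\text{ for almost every }t\}.$$

This is nonincreasing in $r$, and it is nondecreasing and concave in $\phi$. Since $\int h(t,0,s)\,dt$ is nonnegative, convex and unbounded in $s$, there is a constant $C$, depending only on $h$, with

$$s_\phi(r)\le C\Big(1+\int_0^1\phi\Big).\tag{3}$$

For $\alpha,\beta\in[0,R]$ define

$$m(\alpha,R,\beta)=\sup_{\phi\text{ admissible for }R}\Big\{\int_\alpha^Rs_\phi+\int_\beta^Rs_\phi-\int_0^1\phi\Big\}.$$

An *excursion of type $(\alpha,R,\beta)$* is an absolutely continuous real function that is nondecreasing from $\alpha$ to $R$ and then nonincreasing to $\beta$. We identify a real function $y$ with the arc $y\xi$, where $\xi$ is a fixed unit vector.

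For $T>0$ and $w\ge0$ let

$$\Lambda_T(t,r,w)=\sup_{s\ge0}\{sw-Th(t,r,s)\},\qquad L_T(t,x,v)=\Lambda_T(t,|x|,|v|).$$

By [1, Proposition 4], $L_T$ satisfies our standing assumptions and has Hamiltonian $Th(t,|x|,|p|)$. The function $\Lambda_T$ is nonincreasing in $r$ and in $T$, and

$$\Lambda_T(t,r,w)\ge\Lambda_T(t,r,0)=-Th(t,r,0).$$

A *rearrangement* is a Borel map $\tau:[0,1]\to[0,1]$, not necessarily invertible, that preserves Lebesgue measure. We write $h^\tau(t,r,s)=h(\tau(t),r,s)$.

**Excursion Theorem.** *Let $m=m(\alpha,R,\beta)$.*

(a) *Suppose* (1) *holds with some $h^\tau$ in place of $h$. Then $\int_0^1L(t,x,\dot x)\,dt\ge m$ for every arc with $|x(0)|=\alpha$, $\|x\|=R$ and $|x(1)|=\beta$.*

(b) *Suppose $m<\infty$, $T>1$ and $\varepsilon>0$. Then there are a rearrangement $\tau$ and an excursion $y$ of type $(\alpha,R,\beta)$ with*

$$\int_0^1\Lambda_T(\tau(t),y,|\dot y|)\,dt\le m+\varepsilon .$$

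(c) *Suppose $m<\infty$ and $h$ is independent of $t$. Then some excursion of type $(\alpha,R,\beta)$ has $\int_0^1\Lambda_1(y,|\dot y|)\,dt=m$.*

*Proof.* (a) Let $\phi$ be admissible. Outside one null set of $t$, the inequality $h(t,r,s_\phi(r))\le\phi(t)$ holds whenever $r$ is rational, equals $R$, or is a discontinuity of $s_\phi$. For any other $r<R$, take rationals $r_k\downarrow r$. Then $h(t,r,s_\phi(r_k))\le\phi(t)$, and continuity in $s$ gives the inequality at $r$ too. Hence, for almost every $t$,

$$L(t,x,v)\ge s_\phi(|x|)\,|v|-\phi(\tau(t))\qquad\text{for all }|x|\le R\text{ and all }v.$$

The function $y=|x|$ satisfies $|\dot y|\le|\dot x|$. Applying the change of variables formula before and after a time at which $y=R$, we get

$$\int_0^1s_\phi(y)|\dot y|\,dt\ge\int_\alpha^Rs_\phi+\int_\beta^Rs_\phi .$$

Since $\int\phi\circ\tau=\int\phi$, assertion (a) follows.

(b) Choose $\delta>0$ with $2C\delta\le\min\{\varepsilon,T-1\}$. Divide the ascent $[\alpha,R]$ and the descent $[\beta,R]$ into $N$ segments altogether, with lengths $d_i\in(0,\delta]$ and lower ends $r_i$. Put $r_0=R$. For $z\in R^N$, with the convention $z_0=0$, let

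$$\phi_z(t)=\max_{0\le i\le N}h(t,r_i,z_i^+).$$

This function is admissible, and $z_i\le s_{\phi_z}(r_i)$. On each of the two legs, the upper Riemann sum of the monotone function $s_{\phi_z}$ exceeds its integral by at most $\delta s_{\phi_z}(0)$. Thus (3) gives

$$d\cdot z\le m+\int\phi_z+2C\delta\Big(1+\int\phi_z\Big)\le m+\varepsilon+T\int\phi_z .\tag{4}$$

We apply Proposition 2 to

$$f(t,z,\zeta)=\max_{0\le i\le N}\{Th(t,r_i,z_i^+)+\zeta_i\},\qquad (z,\zeta)\in R^N\times R^{N+1}.$$

To compute $f^*(t,u,\theta)$, take the expressions in braces as new variables in place of the $\zeta_i$. One finds that $f^*=+\infty$ unless $\theta$ lies in the unit simplex, and that on the simplex

$$f^*(t,u,\theta)=-\theta_0Th(t,R,0)+\sum_{i=1}^N\sup_{z_i}\{z_iu_i-\theta_iTh(t,r_i,z_i^+)\}.$$

Wherever this is finite we therefore have $u_i=\theta_iw_i$ with $w_i\ge0$, and

$$f^*(t,u,\theta)=\sum_{i=0}^N\theta_i\Lambda_T(t,r_i,w_i).\tag{5}$$

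Here $w_0=0$, and we take $w_i=0$ when $\theta_i=0$. In particular, $J$ is finite at $u=0$, $\theta=(1,0,\dots,0)$.

Let $P(d')=\inf\{J(u,\theta)\mid\int u=d'\}$. By Proposition 2, $P$ is proper, convex and lower semicontinuous, the infimum is attained when finite, and $P^*(z)=T\int\phi_z$. Now (4) gives $P(d)=P^{**}(d)\le m+\varepsilon$. Choose Borel functions $(u,\theta)$ attaining $P(d)$.

Divide $[0,1]$ into intervals $I_i$ of lengths $\int\theta_i$. Place them in the order in which the segments are traversed, with $I_0$ between the ascent and the descent. On $I_i$, let $\tau$ be the nondecreasing map that carries Lebesgue measure to $\theta_i(t)\,dt$. Since $\sum\theta_i=1$, the map $\tau$ is a rearrangement.

For $i\ge1$ we have $\int_{I_i}w_i\circ\tau=\int u_i=d_i$. So we may let $y$ traverse the $i$th segment during $I_i$ with speed $w_i\circ\tau$, and rest at $R$ during $I_0$. Since $y\ge r_i$ on $I_i$, formula (5) yields

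$$\int_0^1\Lambda_T(\tau(t),y,|\dot y|)\,dt\le\sum_i\int_0^1\theta_i\Lambda_T(t,r_i,w_i)\,dt=P(d).$$

(c) For each $T>1$, part (b) provides an excursion $y_T$ whose $\Lambda_T$-integral is at most $m+T-1$. The same bound holds for its $\Lambda_{T'}$-integral when $T'\ge T$. By Proposition 1, the $y_T$ converge uniformly along a sequence $T\downarrow1$ to an excursion $y$ of the same type, and $\int\Lambda_{T'}(y,|\dot y|)\le m$ for every $T'>1$. As $T'\downarrow1$ we have $\Lambda_{T'}\uparrow\Lambda_1$. Monotone convergence and (a) finish the proof. ∎

## 3. REDUCTION TO THE AREA FUNCTION

We now bring in the endpoint bound (2). For $\phi$ admissible for $R$, let

$$G_R(\phi)=\int_0^R\big[\min\{q_0,s_\phi\}+\min\{q_1,s_\phi\}\big]\,dr .$$

This is concave in $\phi$. Define

$$M(R)=\sup_{\phi\text{ admissible for }R}\Big\{G_R(\phi)-\int_0^1\phi\Big\}.$$

**Proposition 3.** *One has*

$$M(R)=\min_{\alpha,\beta\in[0,R]}\{j_0(\alpha)+j_1(\beta)+m(\alpha,R,\beta)\}.$$

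*In particular, if* (2) *holds and* (1) *holds for some $h^\tau$, then $\Phi(x)\ge M(\|x\|)$ for all $x\ne0$.*

*Proof.* Put

$$F_\phi(\alpha,\beta)=j_0(\alpha)+j_1(\beta)+\int_\alpha^Rs_\phi+\int_\beta^Rs_\phi-\int_0^1\phi .$$

Clearly $F_\phi\ge G_R(\phi)-\int\phi$, so the expression to be minimized is at least $M(R)$. We may therefore suppose $M(R)<\infty$.

Let $X=[0,R]^2$ in the penalty case and $X=[0,R]\times\{R\}$ in the reward case. The function $q_0-s_\phi$ is nondecreasing, and in the penalty case so is $q_1-s_\phi$. Thus $F_\phi$ is convex and lower semicontinuous on $X$, with effective domain independent of $\phi$. Taking each free variable at a point where the corresponding difference changes sign, or at an end of $[0,R]$ if it does not, we obtain

$$\min_XF_\phi=G_R(\phi)-\int\phi\le M(R).\tag{6}$$

The rest is the usual minimax argument. Suppose no point of $X$ satisfies $F_\phi\le M(R)$ for all $\phi$. By compactness, there are finitely many $\phi_i$ and an $\varepsilon>0$ with $\max_iF_{\phi_i}\ge M(R)+\varepsilon$ on $X$. By separation [10, Theorem 21.1], some convex combination of the $F_{\phi_i}$ has the same lower bound. Since $F_\phi$ is concave in $\phi$, this contradicts (6). ∎

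**Proposition 4.** *With all limits taken at $+\infty$,*

$$A(E)-2E\to+\infty\ \Longrightarrow\ M(R)\to+\infty\ \Longrightarrow\ A(E)-E\to+\infty .$$

*If $h$ is independent of $t$, the last two conditions are equivalent.*

*Proof.* Let $g=\max\{0,-q_1\}$, $b_R(t)=h(t,R,g(R))$ and $E_R=\int b_R$. All three are nondecreasing in the radius. If $\phi$ is admissible for $R$, the section of $\Omega(\phi)$ at $r\le R$ has length equal to the positive part of the integrand of $G_R(\phi)$. Hence

$$G_R(\phi)\le\operatorname{area}\big(\Omega(\phi)\cap\{r\le R\}\big).\tag{7}$$

Equality holds if $\phi\ge b_R$, because then $\min\{q_0,s_\phi\}\ge g$ on $[0,R]$. Consequently, for every summable $\phi\ge0$,

$$M(R)\ge\operatorname{area}\big(\Omega(\phi)\cap\{r\le R\}\big)-\int_0^1\max\{\phi,b_R\}.\tag{8}$$

Only nonnegative $\phi$ matter in the definition of $A$.

If $E_R$ has a finite limit $E_\infty$, then (8) gives $\liminf M(R)\ge A(E)-E-E_\infty$ for every $E\ge0$.

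If $E_R\to\infty$, consider $\phi\ge0$ with $\int\phi\le E_R-1$. A point of $W$ with $r\ge R$ has $|s|\ge g(R)$, so it cannot lie in $\Omega(\phi)$. Thus (8) gives

$$M(R)\ge A(E_R-1)-2E_R .$$

When $h$ is independent of $t$, we can take $\phi\equiv E_R-1$ and obtain instead $M(R)\ge A(E_R-1)-E_R$. These estimates prove the first implication, and also the converse of the second when $h$ is independent of $t$.

Suppose now that $M(R)\to\infty$. Choose $\phi_R$ admissible for $R$ so that

$$\gamma(R)=G_R(\phi_R)-\int\phi_R\to\infty .$$

Given $K$, take $R_0>0$ with $\gamma\ge K$ on $[R_0,\infty)$. We show that $A(E)\ge E+K$ for every $E\ge\int\phi_{R_0}$.

If $\int\phi_R\le E$ for all $R\ge R_0$, then $A(E)=+\infty$ by (7). Otherwise, since $[R_0,\infty)$ is connected, for each $\delta>0$ it contains points $R_1,R_2$ with

$$|R_1-R_2|<\delta,\qquad\int\phi_{R_1}\le E<\int\phi_{R_2}.$$

Let $\phi=\theta_1\phi_{R_1}+\theta_2\phi_{R_2}$ be the convex combination with integral $E$. It is admissible for $R=\min\{R_1,R_2\}$. By (7), concavity and (3),

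$$A(E)\ge G_R(\phi)\ge\sum_{i=1}^2\theta_i\Big[G_{R_i}(\phi_{R_i})-2C\delta\Big(1+\int\phi_{R_i}\Big)\Big]\ge K+E-2C\delta(1+E).$$

Now let $\delta\to0$. ∎

## 4. EXISTENCE AND NONEXISTENCE

The dimension $n\ge1$ is fixed throughout this section.

**Existence Theorem 1.** *Let $h$ be a growth function of product form. The following are equivalent.*

(a) *$A(E)-E\to+\infty$ as $E\to\infty$.*

(b) *In every problem satisfying* (1) *and* (2), *all level sets of $\Phi$ are weakly compact.*

(c) *In every problem satisfying* (1) *and* (2), *$\Phi$ attains its infimum.*

*Proof.* Write $h=\rho k$ with $\int\rho=1$, and take $\int_0^t\rho$ as a new time variable. This is an isometry of $\mathcal A$. It replaces $L$ by $L(t,x,\rho v)/\rho$ and $H$ by $H/\rho$, and it leaves $A$ unchanged. So we may assume that $h$ is independent of $t$.

Propositions 4, 3 and 1 show that (a) implies (b), and (b) implies (c).

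Suppose (a) fails. By Proposition 4,

$$c=\liminf_{R\to\infty}M(R)<+\infty .$$

Let $\Phi_1$ be the functional with Lagrangian $L_1$ and endpoint cost $j_0(|a|)+j_1(|b|)$. It is bounded below on uniformly bounded sets. By Proposition 3 and the Excursion Theorem, $\Phi_1(x)\ge M(\|x\|)$ for $x\neq0$, and there are excursions $y_k$ of finite cost with

$$\|y_k\|\to\infty,\qquad\Phi_1(y_k)\to c .$$

If $c=-\infty$, then $\Phi_1$ itself violates (c). Assume therefore that $c$ is finite, so that $\Phi_1$ is bounded below. We shall add a nonnegative term to $L_1$ that makes $c$ the infimum and prevents its attainment.

We claim first that, for each integer $\nu\ge2$, the lengths of the intervals $J_k^\nu=\{t\mid y_k(t)>\nu\}$ have a positive lower limit as $k\to\infty$. If not, pass to a subsequence with $|J_k^\nu|\to0$, $|J_k^\nu|<1$ and $\|y_k\|>\nu+1$. Write

$$y_k=z_k+w_k,\qquad z_k=\min\{y_k,\nu+1\}.$$

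Each $z_k$ has finite cost and passes between $\nu$ and $\nu+1$ during $J_k^\nu$. Hence, for every $s\ge0$,

$$\Phi_1(z_k)\ge s-|J_k^\nu|\,h(\nu+1,s)-C_\nu,$$

with $C_\nu$ independent of $k$ and $s$. Thus $\Phi_1(z_k)\to+\infty$, and so $\Phi_1(y_k)-\Phi_1(z_k)\to-\infty$.

Passing to a further subsequence, we may assume one of three alternatives: $w_k(0)>0$ for all $k$; $w_k(1)>0$ for all $k$; or $w_k(0)=w_k(1)=0$ for all $k$. The first term $z_1$ of this subsequence equals $\nu+1$ on an interval of positive length. That interval contains $0$ in the first alternative and $1$ in the second. For large $k$, a translate $\tilde w_k$ of $w_k$ is supported in it, no translation being made in the first two alternatives. Since $L_1$ does not depend on $t$,

$$\Phi_1(z_1+\tilde w_k)-\Phi_1(z_1)=\Phi_1(y_k)-\Phi_1(z_k)\to-\infty .$$

This contradicts the lower bound on $\Phi_1$ and proves the claim.

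By a diagonal choice, we may assume that the ends of $J_k^\nu$ converge for every $\nu$. There are then intervals $I_\nu$ of positive length such that, for each $\nu$, we have $y_k>\nu$ on $I_\nu$ for all large $k$. The numbers

$$d_\nu=\Big(c-\inf_{\|x\|\ge\nu-2}\Phi_1(x)\Big)^+,\qquad\nu\ge2,$$

are finite and decrease to $0$. Set $\varepsilon_\nu=d_\nu-d_{\nu+1}+2^{-\nu}$ and

$$\psi(t,x)=\sum_{\nu\ge2}\frac{\varepsilon_\nu}{|I_\nu|}\,1_{I_\nu}(t)\,\min\{1,(\nu-|x|)^+\}.$$

The series is dominated by the summable function $\sum\varepsilon_\nu|I_\nu|^{-1}1_{I_\nu}$. We put $\psi=0$ on the null set of times where that function is infinite. Then $\psi$ is nonnegative and continuous in $x$, so

$$\Phi(x)=\Phi_1(x)+\int_0^1\psi(t,x(t))\,dt$$

defines a problem satisfying (1) and (2).

If $\nu-2\le\|x\|<\nu-1$, the added integral is at least $\sum_{i\ge\nu}\varepsilon_i>d_\nu$. Hence $\Phi(x)>c$ for every $x$. Along $y_k$, each term of the series eventually vanishes, so $\Phi(y_k)\to c$ by dominated convergence. Thus (c) fails. ∎

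For general $h$, the area function takes no account of the order in which the instants of time occur. The converse is therefore stated for all rearrangements together. Say that $h$ *yields uniform bounds* if for each $\lambda$ there is an $R$ such that $\Phi(x)\le\lambda$ implies $\|x\|\le R$, in every problem that satisfies (2) and satisfies (1) for some $h^\tau$.

**Existence Theorem 2.** *For growth functions with arbitrary dependence on $t$, the following hold.*

(a) *If $A(E)-2E\to+\infty$, then $h$ yields uniform bounds. Every problem satisfying* (1) *and* (2) *then has weakly compact level sets and a solution.*

(b) *For each $c<2$, there are bounds* (1) *and* (2) *with $A(E)-cE\to+\infty$ that are satisfied by a problem with no solution.*

(c) *If $Th$ yields uniform bounds for some $T>1$, then $A(E)-E\to+\infty$.*

*In particular, all positive multiples of $h$ yield uniform bounds if and only if $A(E)/E\to+\infty$.*

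*Proof.* Part (a) follows from Propositions 4, 3 and 1.

If the conclusion of (c) fails, Proposition 4 gives $\lambda$ and $R_k\to\infty$ with $M(R_k)\le\lambda$. By Proposition 3 and part (b) of the Excursion Theorem, there are rearrangements $\tau_k$ and arcs of norm $R_k$ whose cost is at most $\lambda+1$, for the Lagrangian $L_T(\tau_k(t),x,v)$ and the endpoint cost $j_0+j_1$. So $Th$ does not yield uniform bounds. This proves (c).

The last assertion follows from (a) and (c), since the area function of $Th$ is $A(E/T)$.

For (b), take $0=R_0<R_1<\cdots$ with $R_{k+1}/R_k\to\infty$, and let

$$V(r)=R_k^2\qquad\text{for }R_k\le r<R_{k+1}.\tag{9}$$

Let $q_0=+\infty$ and $q_1=0$. Put $h=2s^2$ for $t\le\frac12$ and $h=2\gamma V(r)$ for $t>\frac12$, where $\gamma>\frac14$. For the Lagrangian $L_1$, the arc that moves uniformly from $0$ to $R_k$ during $[0,\frac12]$ and then rests has cost $(\frac14-\gamma)R_k^2$. The infimum is thus $-\infty$.

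On the other hand, taking $\phi$ constant on each half of $[0,1]$ gives

$$A(E)\ge R_k\,(E-\gamma R_{k-1}^2)^{1/2}\qquad\text{for }E\ge\gamma R_{k-1}^2 .$$

Let $\gamma'>\gamma$ and $c'<1/\sqrt{\gamma'}$. For large $k$, the right side exceeds $c'E$ at both ends of $[\gamma'R_{k-1}^2,\gamma'R_k^2]$, and hence throughout this interval by concavity. Therefore $\liminf A(E)/E\ge1/\sqrt\gamma$, which exceeds $c$ when $\gamma$ is close to $\frac14$. ∎

We next apply these results to Hamiltonians of linear growth in the state. Consider the bound

$$H(t,x,p)\le\mu(t,|p|)+\rho(t)\,|x|\,\kappa(|p|).\tag{10}$$

Here $\mu(t,s)$ is finite, summable in $t$, and convex and nondecreasing in $s$. The function $\rho\ge0$ is summable, and $\kappa$ is finite, positive, convex and nondecreasing.

**Corollary 1.** *Suppose* (10) *holds and $l(a,b)-c_0|a|-c_1|b|$ is bounded below, where $c_0>0$ and $c_0+c_1>0$. If*

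$$\int_0^1\rho(t)\,dt<\int_{-c_1}^{c_0}\frac{ds}{\kappa(|s|)},$$

*then the level sets of $\Phi$ are weakly compact and a solution exists. For every such $\kappa,c_0,c_1$, existence can fail when equality holds.*

*Proof.* Replacing $\mu$ by $\mu^++s$ makes the right side of (10) a growth function. Take $q_i=c_i$, and put $g=\max\{0,-c_1\}$ and $S=\max\{c_0,c_1\}$. Let $I$ denote the integral of $1/\kappa$ in the statement.

The function $\phi=\mu(\cdot,S)+R\kappa(g)\rho$ majorizes $b_R$. The set $\Omega(\phi)$ contains

$$\{(r,s)\in W\mid r\kappa(|s|)\le R\kappa(g)\},$$

which lies in $\{r\le R\}$ and has area $R\kappa(g)I$. By (8),

$$M(R)\ge R\kappa(g)\Big(I-\int\rho\Big)-\int\mu(t,S)\,dt\to+\infty ,$$

and Propositions 3 and 1 apply.

For the last assertion, take $h=s+Ir\kappa(s)$. Then $A(E)\le E$, so Existence Theorem 1 provides a problem with no solution. ∎

The endpoint hypothesis of [1, Existence Theorem 2] is that $l(a,b)\ge l_0(a)+l_1(b)$, where $l_0$ and $l_1$ are bounded below on bounded sets and

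$$\lim_{|a|\to\infty}\frac{l_0(a)}{|a|}=+\infty,\qquad\liminf_{|b|\to\infty}\frac{l_1(b)}{|b|}>-\infty .$$

**Corollary 2.** *Fix $\kappa$. Every problem satisfying this endpoint hypothesis and* (10), *for some $\mu$ and $\rho$, has a solution if and only if $\int_0^\infty ds/\kappa(s)=+\infty$.*

*Proof.* If the integral diverges, Corollary 1 applies with $c_1$ fixed and $c_0$ sufficiently large. If it converges, take $q_0=q_1=+\infty$ and $h=s+Ir\kappa(s)$, where $I=2\int_0^\infty ds/\kappa$. Again $A(E)\le E$, and Existence Theorem 1 gives a problem with both endpoints fixed and no solution. ∎

By [1, Proposition 7], Rockafellar's stronger growth condition gives (10) with $\kappa(s)=1+s$. His theorem thus reflects the infinite area under a hyperbola. It remains true for $\kappa(s)=(1+s)\log(2+s)$ and is false for $\kappa(s)=(1+s)\log^2(2+s)$.

The following examples illustrate Existence Theorem 1.

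*Example 1.* Let $h=s\,\omega(r)$, with $\omega$ positive, continuous and nondecreasing. Let $|x(0)|\le c$ and let the right endpoint be free. Then $A(E)=E\int_c^\infty dr/\omega$. The criterion is $\int_c^\infty dr/\omega>1$, the finite-horizon form of Wintner's condition.

*Example 2.* Fix both endpoints at the origin. For $h=\frac12(s^2+\gamma r^2)$ one has $A(E)=\pi E/\sqrt\gamma$, and the criterion is Hammerstein's $\gamma<\pi^2$.

Now replace $r^2$ by the step function (9), which still has $\limsup V(r)/r^2=1$. At $E_k=\frac12\gamma R_k^2$ we get

$$A(E_k)-E_k=\big(2\sqrt\gamma-\tfrac12\gamma+o(1)\big)R_k^2,$$

and $A$ is concave on each $[E_{k-1},E_k]$. Existence is therefore guaranteed for $\gamma<16$ and not for $\gamma>16$.

*Example 3.* Let $x(0)=0$, let the right endpoint be free, and take

$$h=T\,[\,s^2+sr\log(2+r)+r^b\,],\qquad0<b<2 .$$

The potential is subquadratic and the drift satisfies Wintner's condition on every horizon.

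For $T=1$, the section of $\{h\le E\}$ at $r$ has height at most $\min\{\sqrt E,\ E/(r\log(2+r))\}$, and it is empty for $r>E^{1/b}$. The height is $(1+o(1))E/(r\log r)$ uniformly for $\sqrt E\le r\le E^{1/b}/\log E$. By the upper bound, the remaining $r$ contribute area $o(E)$. Hence $A(E)/E\to\log(2/b)$. Existence is thus guaranteed for $T<\log(2/b)$ and not for $T>\log(2/b)$.

## 5. SEMICONTINUITY IN THE WEAK TOPOLOGY

Proposition 1 makes $\Phi$ sequentially weakly lower semicontinuous. We now decide when the restriction to sequences can be removed. Let $h$ be independent of $t$, and for $c>0$ put

$$A_c(E)=\operatorname{area}\{(r,s)\mid r>c,\ s>0,\ h(r,s)\le E\}.$$

No bound on $l$ is assumed in this section.

**Semicontinuity Theorem.** *Let $n\ge2$, and let $h$ be a growth function independent of $t$. In order that $\Phi$ be weakly lower semicontinuous on $\mathcal A$ in every problem satisfying* (1), *it is necessary and sufficient that either $h(\cdot,0)$ be bounded or*

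$$\liminf_{E\to\infty}A_c(E)/E>0\qquad\text{for every }c>0.\tag{11}$$

*If both alternatives fail, $\int L_1$ is unbounded below on every weak neighborhood of a certain constant arc.*

*Proof.* For sufficiency, fix $x_0$, $\lambda<\Phi(x_0)$ and $c>\|x_0\|$. The set

$$U_N=\{x\mid |x(i/N)|\le c,\ i=0,\dots,N\}$$

is a weak neighborhood of $x_0$. The endpoint cost is bounded below on it, uniformly in $N$. It is enough to show that $U_N\cap\{\Phi\le\lambda\}$ is uniformly bounded for some $N$. By Proposition 1, this set then lies in a weakly compact set that misses $x_0$.

Suppose $h(\cdot,0)$ is bounded, so that $L$ is bounded below. If $x\in U_N$ and $\|x\|>c+1$, then $|x|$ crosses $[c,c+1]$ in time at most $1/N$. Hence

$$\Phi(x)\ge s-h(c+1,s)/N-C'$$

for every $s\ge0$, with $C'$ independent of $s$ and $N$. Choosing first $s$ and then $N$ makes the right side greater than $\lambda$.

Suppose instead that (11) holds, and take $1/N<\liminf A_c(E)/E$. Rescaling any of the $N$ subintervals to $[0,1]$ gives the growth function $h/N$. With both endpoints confined to the ball of radius $c$, its area function is $2A_c(NE)$. By Propositions 3 and 4, the integral of $L$ over the subinterval is bounded below on $U_N$, and it tends to $+\infty$ with the maximum of $|x|$ there. This gives the required bound.

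For necessity, suppose $h(r,0)\to\infty$ and $\liminf A_c(E)/E=0$ for some $c$. Let

$$k(r,s)=h(\max\{r,c+1\},s),\qquad\Lambda(r,w)=\sup_{s\ge0}\{sw-k(r,s)\}.$$

The area $B(E)$ of $\{k\le E\}$ in the positive quadrant is at most $(c+2)A_c(E)$, so $\liminf B(E)/E=0$.

Let $x_0$ be a constant arc of norm $c+1$ orthogonal to $\xi$. For every real absolutely continuous $z$,

$$L_1(x_0+z\xi,\dot z\xi)\le\Lambda(|z|,|\dot z|).\tag{12}$$

A given weak neighborhood of $x_0$ contains all arcs $x_0+z\xi$ for which $z$ annihilates certain continuous linear functionals, say $N\ge1$ in number. Put $\delta=1/(N+1)$ and $\eta=\delta^2/2$. Choose $E>2k(0,0)$, as large as we please, with $B(E)\le\eta E/4$. Let

$$R=\min\{r\mid k(r,0)\ge E/2\}>0,\qquad V_0=k(R,0)\ge E/2 .$$

For $E'\ge V_0$ put $\theta=E/(2E')\le1$. If $r<R$ and $k(r,s)\le E'$, convexity gives $k(r,\theta s)\le E$. Hence

$$\operatorname{area}\{0<r<R,\ s>0,\ k\le E'\}\le B(E)/\theta\le\eta E'/2 .$$

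For a growth function independent of $t$, only constant $\phi$ need be used in the definition of $m$. So $m(0,R,0)\le0$ for the growth function $\eta k$. Part (c) of the Excursion Theorem, after rescaling time, gives an excursion of type $(0,R,0)$ on $[0,\eta]$ whose $\Lambda$-integral is at most $0$.

Insert a rest of length $\delta-\eta$ at the top. The result is an excursion $y$ on $[0,\delta]$ with $\Lambda$-integral at most $-(\delta-\eta)V_0$. Each truncation $\min\{y,aR\}$, $0\le a\le1$, has $\Lambda$-integral at most $\eta V_0$. Indeed, the integrand is nonpositive where $y\ge aR$, while along the original excursion $\Lambda+V_0$ is nonnegative and has integral at most $\eta V_0$.

For $a=(a_0,\dots,a_N)$ on the boundary of the cube $[-1,1]^{N+1}$, define

$$z_a(t)=\operatorname{sign}(a_i)\min\{y(t-i\delta),|a_i|R\},\qquad i\delta\le t\le(i+1)\delta .$$

The map $a\mapsto z_a$ is odd, and it is Lipschitz continuous into $\mathcal A$. By the Borsuk–Ulam theorem, a continuous odd map from the boundary of this cube to $R^N$ has a zero. So some $z_a$ annihilates the $N$ functionals. At least one coordinate of $a$ has absolute value $1$, and (12) shows that the integral of $L_1$ along $x_0+z_a\xi$ is at most

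$$N\eta V_0-(\delta-\eta)V_0=-\tfrac12\delta V_0\le-\tfrac14\delta E .$$

Since $E$ can be arbitrarily large and the integral along $x_0$ is finite, the theorem follows. ∎

For instance, let $n\ge2$ and $q>0$. The functional $\int_0^1(|\dot x|^2-|x|^q)\,dt$ corresponds to $h=\frac14s^2+r^q$, for which $A_c(E)$ is of order $E^{1/2+1/q}$. It is sequentially weakly lower semicontinuous for every $q$, but weakly lower semicontinuous exactly when $q\le2$.
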